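# Optimal Policies of Risk-Sensitive POMDPs with Two or More Exponentials Can Simulate Cellular Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afsardeir, Kapetanis, Laschos and Obermayer solve finite horizon risk-sensitive POMDPs whose utility is a sum of $k$ exponentials by tracking $k$ information states and a vector of accumulated costs. We show that for $k\ge2$ this vector alone supports universal computation. We consider models in which the hidden state is redrawn at every step, so that filtering is trivial and, for $k=1$, one action is always optimal. Take any such utility with $k\ge2$ and any one-dimensional nearest-neighbour cellular automaton started from a single cell. We construct a model with $k+1$ hidden states and at most three signals whose unique optimal first action, as a function of the horizon and of the initial cost on a grid, draws the space-time diagram of the automaton. If the weights and bases of the exponentials are rational, then the existence of a turnpike is $\Sigma^0_2$-complete, the binary limiting decision rules on the grid are exactly the limit computable functions, and for one fixed model the optimal action is EXPTIME-complete when horizon and initial cost are given in binary.

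## 1 Introduction

A finite horizon Markov Decision Process (MDP) is solved by backward induction. In the classical theory, long horizons cause little additional trouble: in a finite discounted MDP, the optimal first decisions for all sufficiently long horizons are also optimal for the infinite horizon (Shapiro, 1968). Statements of this kind are called *turnpike theorems*. For the exponential utility, there is a turnpike theorem for problems with stopping (Denardo & Rothblum, 2006), and there are ultimate stationarity results for discounted problems (Jaquette, 1976; Bäuerle, Pitera, & Stettner, 2026). In portfolio theory, turnpike theorems also cover utilities that are of a standard form only asymptotically (Huberman & Ross, 1983).

In a risk-sensitive Partially Observable MDP (POMDP), the controller may see neither the state nor the costs. For a general utility, one tracks their joint conditional law (Bäuerle & Rieder, 2017). For one exponential, a finite dimensional information vector is enough (Cavazos-Cadena & Hernández-Hernández, 2005). Afsardeir, Kapetanis, Laschos, and Obermayer (2018) extend the second approach to

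$$U(t)=\sum_{i=1}^k w_ie^{\lambda_it}.\tag{1.1}$$

They obtain a completely observable problem with one information state and one accumulated cost per exponential, and solve it by backward induction. It is natural to ask whether more of the exponential theory carries over. For example, one may hope that a dominant exponential dictates the decisions over long horizons, so that most of the induction can be skipped.

The published hardness results that we know address other questions. POMDPs are PSPACE-complete over a finite horizon (Papadimitriou & Tsitsiklis, 1987) and undecidable over an infinite one (Madani, Hanks, & Condon, 2003). Emptiness is undecidable even for a fixed probabilistic automaton with seven states (Rote, 2024). These constructions store the computation in the belief. Closest to our question are Balaji, Kiefer, Novotný, Pérez, and Shirmohammadi (2019), who show that finding an optimal first action is EXPTIME-complete when the horizon is written in binary and the MDP is part of the input. In the positive direction, Varonka and Watanabe (2025) decide several reachability problems for iterated Bellman operators.

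### 1.1 Our Contribution

We study *reset models*, in which the hidden state is drawn afresh after every action, as it is after a door is opened in the Tiger problem. The $k$ information states then coincide and depend only on the last action and signal. This isolates the ingredient that Afsardeir et al. added to the exponential theory, namely the vector of accumulated costs.

We first prove a converse to their reduction: up to one constant per exponential, the one-step costs of the reduced problem can be prescribed freely (Theorem 2.2). We then obtain a dichotomy that covers every utility of the form (1.1) (Theorem 3.2). For $k=1$, the optimal action depends on neither the horizon nor the initial cost. For $k\ge2$, it can display a cellular automaton in real time, with the horizon as time and the initial cost as space.

For rational data and $k\ge2$, this determines how far the method can be improved (Theorem 3.6). On a fixed reset model, backward induction takes time polynomial in the horizon $N$. There is a fixed model on which, unconditionally, no exact algorithm takes time $N^{o(1)}$. Turnpikes need not exist, and their existence is undecidable. Even when the optimal action settles at every initial cost on a grid, the limit can encode the halting problem.

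Two ideas in the proof are borrowed. Checking a computation by a game that walks backwards through its tableau goes back to Chandra, Kozen, and Stockmeyer (1981). Control states have been absorbed into numerical positions for one-nonterminal conjunctive grammars (Jeż & Okhotin, 2011) and for robot games (Niskanen, Potapov, & Reichert, 2016). What we add is a way to turn such a game into expected utility minimization, for a prescribed utility and for all horizons at once.

Section 2 introduces reset models and proves the converse of the reduction. Section 3 contains the simulation and its consequences. Section 4 gives an example, and Section 5 discusses the scope of the results.

## 2 Reset models for sums of exponentials

### 2.1 The setting

Throughout, $U$ is given by (1.1), with nonzero weights $w_i$ and distinct nonzero exponents $\lambda_i$.

A **reset model** consists of finite sets $\mathcal S,\mathcal A,\mathcal Y$ of hidden states, actions and signals, a cost $C:\mathcal S\to\mathbb R$, a law $\theta_0$ on $\mathcal S$, and a law $P_a$ on $\mathcal S\times\mathcal Y$ for each action $a$. The state $S_0$ has law $\theta_0$. A policy $\pi$ chooses $A_n$ as a function of $Y_1,\dots,Y_n$. Given the entire past, $(S_{n+1},Y_{n+1})$ has law $P_{A_n}$. For a horizon $N\ge2$ and an initial cost $r$, the controller minimizes

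$$\mathcal I_N(r,\pi)=\mathbb E^\pi\Big[U\Big(r+\sum_{n=0}^{N-1}C(S_n)\Big)\Big].$$

We write $\mathcal A_N(r)$ for the set of first actions of optimal policies. We call $U$ *rational* if all $w_i$ and $e^{\lambda_i}$ are rational. We call a model *rational* if its probabilities are rational and its costs are integers.

**Remark 2.1.** The law of the signal may depend on the action, as in the Tiger task of Afsardeir et al. Taking $(s,y)$ as the hidden state gives an equivalent model with an action-independent signal matrix, as in their Section 2. This multiplies the number of states by $|\mathcal Y|$, which is at most three in Section 3.

### 2.2 The reduced problem

Put

$$m_i(a,y)=\sum_sP_a(s,y)e^{\lambda_iC(s)},\qquad m_i^0=\sum_s\theta_0(s)e^{\lambda_iC(s)}.$$

A policy and a word of signals determine the actions $a_0,a_1,\dots$. Summing over the hidden states gives

$$\mathcal I_N(r,\pi)=\sum_{y_1,\dots,y_{N-1}}\ \sum_{i=1}^kw_ie^{\lambda_ir}m_i^0\prod_{n=1}^{N-1}m_i(a_{n-1},y_n).\tag{2.1}$$

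This is the reduction of Afsardeir et al. in the reset case, written multiplicatively. The partial products play the role of their accumulated costs.

### 2.3 Towards a converse of the reduction

The numbers $m_1(a,y),\dots,m_k(a,y)$ are moments of one measure, so they are constrained by Hölder's inequality. The next theorem shows that constant factors absorb all constraints.

**Theorem 2.2.** *Let $k\ge2$, let $\mathcal A,\mathcal Y$ be finite, and let positive numbers $g_i(a,y)$ and $g_i^0$ be given for $1\le i\le k$. There are a reset model with $k+1$ hidden states and integer costs, and constants $\kappa_i>0$ with $\kappa_1=\kappa_2$, such that*

$$m_i(a,y)=\kappa_i\,g_i(a,y),\qquad m_i^0=\kappa_i\,g_i^0.$$

*If $\lambda_1\lambda_2<0$, then $\kappa_1$ can be taken arbitrarily large. If $U$ and the given numbers are rational, then the model can be taken rational and computed from them.*

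*Proof.* Put $\lambda_0=0$ and $\mathcal S=\{0,\dots,k\}$. For a large parameter $\Lambda$, let

$$C(s)=\lfloor\Lambda(2\lambda_s-\lambda_1-\lambda_2)\rfloor.$$

For $0\le i\le k$, let $\kappa_i$ be the largest element of $2^{\mathbb Z}$ not exceeding $\exp(\Lambda\lambda_i(\lambda_i-\lambda_1-\lambda_2))$. Then $\kappa_0=1$ and $\kappa_1=\kappa_2\ge\frac12e^{-\Lambda\lambda_1\lambda_2}$. The matrix

$$M_{is}=\frac{\kappa_s}{\kappa_i}e^{(\lambda_i-\lambda_s)C(s)},\qquad 0\le i,s\le k,$$

has unit diagonal, and expanding the exponent gives $\log M_{is}=-\Lambda(\lambda_i-\lambda_s)^2+O(1)$. Hence $M$ tends to the identity as $\Lambda\to\infty$.

For a positive vector $b\in\mathbb R^{k+1}$ and large $\Lambda$, the numbers $J_b(s)=\kappa_se^{-\lambda_sC(s)}(M^{-1}b)_s$ are therefore positive. They satisfy

$$\sum_sJ_b(s)e^{\lambda_iC(s)}=\kappa_ib_i,\qquad 0\le i\le k.$$

Set $P_a(\cdot,y)=J_b$ for $b=(1/|\mathcal Y|,g_1(a,y),\dots,g_k(a,y))$, and $\theta_0=J_b$ for $b=(1,g_1^0,\dots,g_k^0)$. Every sufficiently large $\Lambda$ serves these finitely many vectors. The equation for $i=0$ says that $P_a$ and $\theta_0$ are probability measures, and the other equations are the claim.

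For rational data, all probabilities and all $\kappa_i$ are rational. The required identities can then be checked exactly, so a model can be found by exhaustive search. ∎

## 3 The optimal action as a function of the horizon

### 3.1 Notation and Assumptions

An **automaton** consists of a finite alphabet $\Sigma$ with a blank $\square$, a rule $\varphi:\Sigma^3\to\Sigma$ with $\varphi(\square,\square,\square)=\square$, a configuration $c_0:\mathbb Z\to\Sigma$ that is blank outside cell $0$, and an output map $\omega:\Sigma\to\{0,1\}$. It evolves by

$$c_{t+1}(j)=\varphi\big(c_t(j-1),c_t(j),c_t(j+1)\big).$$

In particular, $c_t$ is blank outside $[-t,t]$.

**Convention 3.1.** For $k\ge2$ we distinguish two cases.

- *Case I:* some weight is positive. We number the terms so that $w_1>0$, and put $K=1$.
- *Case II:* all weights are negative. We put $K=3$.

We fix $\delta>0$ such that $e^{(\lambda_1-\lambda_2)\delta/2}$ is rational, with $\delta=2$ if $U$ is rational. We put $\xi=e^{(\lambda_1-\lambda_2)\delta/2}$ if $w_1,w_2>0$, and $\xi=e^{(\lambda_1-\lambda_2)\delta}$ otherwise. Thus $\xi$ is a positive rational different from $1$.

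### 3.2 Finite horizon problems

#### 3.2.1 First theorem

**Theorem 3.2.** *The following holds.*

*a) If $k=1$, then in every reset model $\mathcal A_N(r)$ is independent of $N\ge2$ and $r$.*

*b) If $k\ge2$, then for every automaton there is a reset model with $k+1$ hidden states and two distinguished actions $0,1$ such that*

$$\mathcal A_{t+3K+1}(j\delta)=\{\omega(c_t(j))\}\qquad\text{for all integers }t,j\text{ with }|j|\le t.$$

*The model has two signals in Case I and three in Case II. If $U$ is rational, the model is rational and can be computed from the automaton.*

*c) If $k\ge2$, $w_1>0$ and $\lambda_1\lambda_2<0$, the model in b) can be chosen so that, at these horizons $N$ and initial costs, every policy with a different first action exceeds the optimal value by at least $2^N$.*

For the proof we need a game and two lemmas.

#### 3.2.2 An auxiliary game

**Definition 3.3.** A *game* is a finite set of moves $a$, each with two positive rational multipliers $\ell_{a0},\ell_{a1}$ and an integer duration $\tau_a\ge1$. Put $W_n=\emptyset$ for $n<0$ and $W_0=\{1\}$. For $n\ge1$, the move $a$ *wins at* $(x,n)$ if

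$$x\ell_{a0}\in W_{n-\tau_a}\quad\text{and}\quad x\ell_{a1}\in W_{n-\tau_a},$$

and $W_n$ is the set of $x$ for which some move wins at $(x,n)$.

In words, a player picks a move, an opponent picks one of its multipliers, and the player must be at $1$ exactly when the time runs out. Every move is available at every position.

**Lemma 3.4.** *For every automaton one can compute a game, two of its moves named $0$ and $1$, and a positive rational $x_*$, with the following property. For $|j|\le t$, the move $\omega(c_t(j))$ wins at $(x_*\xi^j,\,t+3K)$, and no other move does. All durations lie in $[K,2K-1]$.*

*Proof.* We describe the automaton by a deduction system, and then turn the system into a game.

*1. Deduction systems.* A *claim* is a pair $(q,j)$, where $q$ belongs to a finite set of labels and $j\in\mathbb Z$. Sets of claims $\mathcal T_n$, $n\ge1$, are generated as follows. An *axiom* $(q,\tau)$ puts $(q,0)$ into $\mathcal T_\tau$. A *rule*

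$$q\leftarrow(q_0,h_0),(q_1,h_1)$$

puts $(q,j)$ into $\mathcal T_{n+K}$ whenever $(q_0,j+h_0)$ and $(q_1,j+h_1)$ lie in $\mathcal T_n$. If only one premise is written, it is taken twice.

*2. The system of an automaton.* Consider the blocks $\beta_t(j)=(c_t(j+i))_{-K\le i<K}$. Applying $\varphi$ for $K$ steps defines a map $\Psi$ with

$$\beta_{t+K}(j)=\Psi\big(\beta_t(j-K),\beta_t(j+K)\big).$$

Let $R_t=K\lfloor t/K\rfloor$ and $J_t=\{-R_t,-R_t+2K,\dots,R_t\}$. The blocks at the points of $J_t$ tile $[-R_t-K,R_t+K-1]$, which contains $[-t,t]$. The adjacent block on either side is therefore the blank block $\mathbf o$. Let $f_t(j)\subseteq\{-,+\}$ contain $-$ exactly when $j=-R_t$, and $+$ exactly when $j=R_t$.

The labels are the pairs $(\beta,f)$ with $\beta=(\beta^i)_{-K\le i<K}\in\Sigma^{2K}$ and $f\subseteq\{-,+\}$, together with three symbols $[0],[1],\star$. The axioms are $((\beta_t(0),\{-,+\}),\,t+K)$ for $0\le t<K$. The rules are, for all $\beta,\beta',f,f'$,

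$$\begin{aligned}
(\Psi(\beta,\beta'),\emptyset)&\leftarrow((\beta,f),-K),\ ((\beta',f'),K),\\
(\Psi(\mathbf o,\beta),\{-\})&\leftarrow((\beta,f),K)&&\text{if }-\in f,\\
(\Psi(\beta,\mathbf o),\{+\})&\leftarrow((\beta,f),-K)&&\text{if }+\in f,\\
[\omega(\beta^i)]&\leftarrow((\beta,f),-i)&&\text{for }-K\le i<K,\\
\star&\leftarrow([o],0)&&\text{for }o\in\{0,1\}.
\end{aligned}$$

The claims in $\mathcal T_{t+K}$ with a block label are exactly $((\beta_t(j),f_t(j)),j)$ for $j\in J_t$. For $t<K$, these come from the axioms. In the step from $t$ to $t+K$, the first rule supplies the midpoints of neighbours in $J_t$, and the next two supply the new endpoints. By the fourth rule, for $|j|\le t$,

$$([o],j)\in\mathcal T_{t+2K}\iff o=\omega(c_t(j)).\tag{3.1}$$

*3. The game.* Give each label $q$ two primes $p_{q,0},p_{q,1}$. All these *label primes* are distinct, and none occurs in the factorization of $\xi$. For each $\iota\in\{0,1\}$ introduce the following moves.

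- For each axiom $(q,\tau)$, a move of duration $\tau$ with $\ell_0=\ell_1=1/p_{q,\iota}$.
- For each rule $q\leftarrow(q_0,h_0),(q_1,h_1)$, a move of duration $K$ with $\ell_y=p_{q_y,y}\,\xi^{h_y}/p_{q,\iota}$ for $y=0,1$.

Let $\deg x$ be the sum of the exponents of the label primes in $x$. We prove by induction on $n\ge1$ that all elements of $W_n$ have degree at least one, and that

$$\{x\in W_n:\deg x=1\}=\{p_{q,\iota}\xi^j:(q,j)\in\mathcal T_n,\ \iota\in\{0,1\}\}.\tag{3.2}$$

Suppose that an axiom move wins at $(x,n)$. If $n=\tau$, then $x=p_{q,\iota}$ and $(q,0)\in\mathcal T_n$. If $n>\tau$, then $\deg x\ge2$ by induction.

Suppose that a rule move wins at $(x,n)$. Its two multipliers differ and $W_0$ is a single point, so $n>K$. The move preserves degrees, so $\deg x\ge1$. If $\deg x=1$, induction gives $x\ell_y=p'_y\xi^{j_y}$ with label primes $p'_0,p'_1$. Dividing the two equations and comparing label primes yields

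$$p_{q_0,0}/p_{q_1,1}=p'_0/p'_1.$$

Since $p_{q_0,0}\ne p_{q_1,1}$, this forces $p'_y=p_{q_y,y}$. Hence $x=p_{q,\iota}\xi^j$, where $q$ and $\iota$ are those of the move and $j=j_0-h_0=j_1-h_1$. Both premises lie in $\mathcal T_{n-K}$, so $(q,j)\in\mathcal T_n$.

Conversely, the axiom or rule that puts $(q,j)$ into $\mathcal T_n$ gives a winning move at $(p_{q,\iota}\xi^j,n)$ for either $\iota$. This proves (3.2).

Finally, take $x_*=p_{\star,0}$, and let move $o$ be the move of the rule $\star\leftarrow([o],0)$ with $\iota=0$. The analysis above shows that only these two moves can win at $(x_*\xi^j,t+3K)$, and that move $o$ does so exactly when $([o],j)\in\mathcal T_{t+2K}$. Now apply (3.1). ∎

#### 3.2.3 From games to reset models

**Lemma 3.5.** *Let $k\ge2$. Consider a game whose durations are all $1$ in Case I and all at least $3$ in Case II, and a positive rational $x_*$. There is a reset model with $k+1$ hidden states, whose actions include the moves, with the following property. If $n\ge1$, $j\in\mathbb Z$ and $x=x_*\xi^j\in W_n$, then every action in $\mathcal A_{n+1}(j\delta)$ is a move that wins at $(x,n)$.*

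*The model has two signals in Case I and three in Case II. If $U$ is rational, it is rational and can be computed from the game and $x_*$.*

*Proof.* We apply Theorem 2.2. For $i\ge3$ we take $g_i\equiv1$ and $g_i^0=1$, so these terms of (2.1) do not depend on the policy. It remains to choose the data for $i=1,2$. They will be rational whenever $U$ is.

Let $B\ge2$ bound the numerators and denominators of all multipliers. An element of $W_n$ is the inverse of a product of at most $n$ multipliers, so its numerator and denominator are at most $B^n$.

**Case I.** Define $H(z)=h_1z^{\alpha_1}+h_2z^{\alpha_2}$ by

$$H(z)=z+z^{-1}\ \text{ if }w_2>0,\qquad H(z)=z^2-2z\ \text{ if }w_2<0.$$

In both cases $h_i$ has the sign of $w_i$, and $1$ is the unique minimizer of $H$ on $(0,\infty)$. By the choice of $\xi$, the number $\gamma=e^{\lambda_i\delta}\xi^{-\alpha_i}$ is the same for $i=1,2$. Let the actions be the moves, let $\mathcal Y=\{0,1\}$, and put

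$$g_i(a,y)=\tfrac12\ell_{ay}^{\alpha_i},\qquad g_i^0=h_ix_*^{\alpha_i}/w_i.$$

Up to a term independent of $\pi$, formula (2.1) becomes

$$\mathcal I_{n+1}(j\delta,\pi)=\gamma^j\kappa_1^{n+1}2^{-n}\sum_{y_1,\dots,y_n}H\Big(x\prod_{m=1}^n\ell_{a_{m-1}y_m}\Big).\tag{3.3}$$

Since $x\in W_n$, some policy makes every argument of $H$ equal to $1$. The optimal policies are exactly those that do so. By induction on $n$, the first move of such a policy wins at $(x,n)$.

**Case II.** The two terms now form a monotone function, which has no minimum to aim at. Instead, we let the horizon determine the starting point of a stopping problem, whose payoff touches the parabola $1+z^2$ only at $z=1$.

*1. The model.* Choose primes $F>72B^7$ and $G>F^9$. Let $\mathcal Y=\{0,1,2\}$. The actions are the moves and two further actions, *repay* and *stop*. We call every action other than stop *regular*.

For $y\in\{0,1\}$, put $L_{ay}=F^{\tau_a}\ell_{ay}$ if $a$ is a move, and $L_{ay}=G$ if $a$ is repay. These numbers are at least $F^3/B$. For regular $a$, put $L_{a2}=1/G$ and

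$$\sigma_a=\frac{1-G^{-2}}{2-G^{-2}(L_{a0}^{-2}+L_{a1}^{-2})},\qquad \mu_{ay}=\frac{\sigma_a}{L_{ay}^2}\ \ (y=0,1),\qquad\mu_{a2}=1-\mu_{a0}-\mu_{a1}.$$

Then $\frac13\le\sigma_a\le\frac12$, all $\mu_{ay}$ are positive, and

$$\sum_y\mu_{ay}=1,\qquad\sum_y\mu_{ay}L_{ay}\le\frac B{F^3}+\frac1G\le\frac12,\qquad\sum_y\mu_{ay}L_{ay}^2=1.\tag{3.4}$$

For stop, put $L_{ay}=G$ and $\mu_{ay}=1/(3G)$ for all three signals. We take

$$g_1(a,y)=\frac{\mu_{ay}L_{ay}}F,\qquad g_2(a,y)=\mu_{ay},\qquad g_1^0=\frac{2x_*}{|w_1|},\qquad g_2^0=\frac1{|w_2|}.$$

With $z_0=xF^{-n}$, and up to a term independent of $\pi$, formula (2.1) becomes

$$\mathcal I_{n+1}(j\delta,\pi)=-e^{\lambda_2j\delta}\kappa_1^{n+1}\sum_{y_1,\dots,y_n}\Big(\prod_{m=1}^n\mu_{a_{m-1}y_m}\Big)\Big(1+2z_0\prod_{m=1}^nL_{a_{m-1}y_m}\Big).$$

Define the monotone operators

$$T_av(z)=\sum_y\mu_{ay}v(zL_{ay}),\qquad Tv=\max_aT_av.$$

The optimal first actions are the maximizers of $T_aT^{n-1}v(z_0)$ for $v(z)=1+2z$.

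*2. Changing the terminal function.* Let $u(z)=\max\{1,2z\}$, so that $u(z)\le v(z)\le u(z)+\sqrt{2z}$. Every action satisfies

$$\sum_y\mu_{ay}\sqrt{L_{ay}}\le(B/F^3)^{3/2}+G^{-1/2}\le\eta:=2B^{3/2}F^{-9/2}.$$

By induction, $0\le T_aT^{n-1}v-T_aT^{n-1}u\le\eta^n\sqrt{2z}$. Since $z_0\ge(BF)^{-n}$, we get

$$0\le\frac{T_aT^{n-1}v(z_0)-T_aT^{n-1}u(z_0)}{z_0^2}\le\sqrt2\,(2B^3F^{-3})^n.\tag{3.5}$$

*3. Deficits.* Put

$$\Delta_m(z)=\frac{1+z^2-T^mu(z)}{z^2},\qquad\Delta^a_{m+1}(z)=\frac{1+z^2-T_aT^mu(z)}{z^2}.$$

Then $\Delta_{m+1}=\min_a\Delta^a_{m+1}$ and $\Delta_0(z)=\min\{1,(1-1/z)^2\}$. By (3.4), for regular $a$,

$$\Delta^a_{m+1}(z)=\sigma_a\Delta_m(zL_{a0})+\sigma_a\Delta_m(zL_{a1})+\mu_{a2}G^{-2}\Delta_m(z/G).\tag{3.6}$$

We also have

$$\Delta_m\ge0,\qquad\Delta^{\rm stop}_{m+1}\ge\Delta_0,\qquad\Delta_m(1)=0.\tag{3.7}$$

To see this, let $\Phi(z)=1+z^2$ for $z\le1$ and $\Phi(z)=2z$ for $z\ge1$. Then $u\le\Phi\le\min\{1+z^2,1+2z\}$. For regular $a$, (3.4) gives $T_a\Phi\le\min\{1+z^2,1+z\}\le\Phi$. Moreover, $T_{\rm stop}\Phi(z)=\Phi(Gz)/G$ equals $2z$ if $z\ge1/G$ and is at most $2/G$ otherwise, so $T_{\rm stop}\Phi\le u$. Hence $T^mu\le\Phi$ for all $m$, and the first two assertions follow. Since $T_{\rm stop}$ fixes the function $2z$, we have $T^mu(1)\ge2$, which gives the third.

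*4. Good and bad positions.* Consider numbers $z=x'F^{-n'}G^{-d}$, where $x'$ lies in the group generated by the multipliers and $n',d\in\mathbb Z$. The representation is unique, because $F$ and $G$ are distinct primes larger than $B$. Call $z$ *good* if $x'\in W_{n'}$ and $d\ge0$. Call it *bad* if $d<0$, or if $d=0$ and $x'\notin W_{n'}$.

For good $z$, put $\rho=d+n'/3\ge0$. We claim that

$$\Delta_m(z)\le2^mG^{\rho-m}.\tag{3.8}$$

This is clear for $m=0$, and it holds for $z=1$ by (3.7). Otherwise, let $a$ be a move that wins at $(x',n')$ if $n'\ge1$. If $n'=0$, then $d\ge1$, and we let $a$ be repay. Signals $0$ and $1$ lead to good positions and decrease $\rho$ by at least one. Signal $2$ leads to a good position and increases $\rho$ by one. By (3.6) and induction,

$$\Delta^a_{m+1}(z)\le2^mG^{\rho-1-m}+G^{-2}2^mG^{\rho+1-m}=2^{m+1}G^{\rho-m-1}.$$

For bad $z$ with denominator at most $q$, we claim that

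$$\Delta_m(z)\ge\frac{(3B^2)^{-m}}{4q^2}.\tag{3.9}$$

A bad position differs from $1$, and every positive rational $z\ne1$ with denominator at most $q$ has $|1-1/z|\ge1/(2q)$. This settles $m=0$ and, by (3.7), the action stop. For a regular action, at least one of the signals $0,1$ leads to a bad position, whose denominator is at most $Bq$. Keeping only that term in (3.6) completes the induction.

*5. Conclusion.* The position $z_0$ is good, has $\rho=n/3$, differs from $1$, and has denominator at most $(BF)^n$. If $a$ wins at $(x,n)$, the induction step for (3.8) gives

$$\Delta^a_n(z_0)\le2^nG^{-2n/3}\le(2B^3F^{-3})^n.$$

Any action $a'$ that is not a winning move is either stop or has a bad successor under signal $0$ or $1$. The induction step for (3.9) then gives

$$\Delta^{a'}_n(z_0)\ge\tfrac14(3B^4F^2)^{-n}>3\,(2B^3F^{-3})^n,$$

where we used $F>72B^7$. The difference of the two deficits exceeds the error in (3.5), so $a'$ is not optimal. ∎

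*Proof of Theorem 3.2.*

*ad a)* Let $\bar m$ be the minimum of the positive numbers $\sum_ym_1(a,y)$ if $w_1>0$, and their maximum if $w_1<0$. By backward induction in (2.1), the best value among policies that start with $a$ is

$$w_1e^{\lambda_1r}m_1^0\,\bar m^{N-2}\sum_ym_1(a,y).$$

So $a$ is optimal exactly when it attains $\bar m$.

*ad b)* Apply Lemma 3.5 to the game of Lemma 3.4, with $n=t+3K$. The set of optimal first actions is nonempty, and there is only one winning move.

*ad c)* If the first move does not win, some argument of $H$ in (3.3) is a rational $p/q\ne1$ with $p,q\le B^{2n}$. Then $H(p/q)-H(1)$ equals $(p-q)^2/(pq)$ or $(p-q)^2/q^2$, and is at least $B^{-4n}$. Since $|j|\le n$, the loss is at least $2^{n+1}$ once $\kappa_1\ge4B^4\max\{\gamma,1/\gamma\}$. Theorem 2.2 allows this choice. ∎

### 3.3 Long horizon problems

We say that a model has a *turnpike* if some action belongs to $\mathcal A_N(0)$ for all large $N$. A function $f:\mathbb N\to\{0,1\}$ is a *limit rule* of a model with distinguished actions $0,1$ if, for each $j$, there is $N(j)$ such that

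$$\mathcal A_N(2j)=\{f(j)\}\qquad\text{for all }N\ge N(j).$$

Recall that $f$ is *limit computable* if $f(j)=\lim_sf_s(j)$ for a computable map $(s,j)\mapsto f_s(j)\in\{0,1\}$. The indicator function of the halting problem is an example.

**Theorem 3.6.** *Fix a rational $U$ with $k\ge2$. The following holds for rational reset models.*

*a) For each fixed model, $\mathcal A_N(r)$ can be computed for integer $r$ in time polynomial in $N+|r|$.*

*b) A function $f$ is a limit rule of some model if and only if it is limit computable. It is a limit rule with polynomially bounded $N(j)$ if and only if $f(j)$ is computable in time polynomial in $j$.*

*c) Deciding whether a given model has a turnpike is $\Sigma^0_2$-complete.*

*d) There are a fixed model and $\varepsilon>0$ for which the following problem is EXPTIME-complete and cannot be solved by a Turing machine in time $O(N^\varepsilon)$: given integers $N,r$ in binary with $|r|\le N$, decide whether $1\in\mathcal A_N(r)$.*

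*In b), c) and d), models with $k+1$ hidden states and at most three signals suffice.*

*Proof.* A one-tape Turing machine started on a blank tape is an automaton in our sense: a cell holds its tape symbol and, if the head is there, the state of the machine. We give the tape an output track of bits, initially zero, and let $\omega$ read it. Theorem 3.2 b) then provides a model in which, for $|j|\le t$, the unique optimal action at horizon $t+3K+1$ and initial cost $2j$ is output bit $j$ at time $t$.

*ad a)* The products in (2.1) depend only on how often each pair $(a,y)$ has occurred. Backward induction therefore visits at most $N^{|\mathcal A||\mathcal Y|}$ states. Over a common denominator, all values have $O(N+|r|)$ digits. The same procedure computes $\mathcal A_N(r)$ when the model is part of the input, although more slowly.

*ad b)* Both "only if" statements follow from a). If $f=\lim_sf_s$, use a machine that, in stage $s$, writes $f_s(j)$ into output cell $j$ for every $0\le j\le s$. If $f$ is computable in time polynomial in $j$, use a machine that computes and writes $f(0),f(1),\dots$ in turn. It finishes cell $j$ after a number of steps polynomial in $j$.

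*ad c)* The property has the form $\exists a\,\exists N_0\,\forall N\ge N_0:\ a\in\mathcal A_N(0)$, and the last condition is decidable. So it is in $\Sigma_2^0$. Deciding whether a given program enumerates a finite set is $\Sigma_2^0$-complete (Soare, 1987). Use a machine that runs the program and flips output cell $0$ whenever a new element appears. The resulting model has a turnpike exactly when the set is finite.

*ad d)* Membership in EXPTIME follows from a). Choose a binary language $\mathcal L$ that is decidable in time $2^{O(m)}$ on words of length $m$, is EXPTIME-hard, and is not decidable in time $O(2^m)$. The disjoint union of a padded EXPTIME-complete language and a language from the time hierarchy theorem (Hartmanis & Stearns, 1965) has these properties.

Let $f(j)=1$ exactly when $j$ has binary expansion $1u$ with $u\in\mathcal L$. Then $f(j)$ is computable in time polynomial in $j$. By b), there are a model and an integer $c\ge2$ such that $\mathcal A_{(j+2)^c}(2j)=\{f(j)\}$ for all $j$. The map $u\mapsto((j+2)^c,2j)$ is a polynomial time reduction. An algorithm with running time $O(N^{1/(2c)})$ would decide $\mathcal L$ in time $O(2^m)$, which is impossible. ∎

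## 4 An example

### 4.1 Task design

Take the increasing utility $U(t)=2^t-2^{-t}$. It is a rescaled hyperbolic sine, which Afsardeir et al. propose for modelling different risk attitudes towards gains and losses. Here $K=1$, $\delta=2$ and $\xi=16$. Let the automaton be Pascal's triangle modulo two,

$$c_{t+1}(j)=c_t(j-1)+c_t(j+1)\bmod2,\qquad c_0(0)=1,$$

with $\omega$ the identity. The actions are the moves of Lemma 3.4.

For this utility, a model with the required moments can be written down directly. There are three hidden states $+,0,-$, with costs $c,0,-c$. Put $R=2^c$. For an action $a$ and a signal $y$, let $u=(\kappa\ell_{ay}^2-1)/2$ and $v=(\kappa\ell_{ay}-1)/2$, and set

$$P_a(+,y)=\frac{R(Ru+v)}{(R-1)(R^2-1)},\qquad P_a(-,y)=\frac{R(u+Rv)}{(R-1)(R^2-1)}.$$

The value $P_a(0,y)$ completes their sum to $\frac12$. The law $\theta_0$ is given by the same formulas with $u=\kappa x_*^2-1$, $v=2\kappa x_*-1$ and total mass $1$. Choose an integer $\kappa$ so large that every $u$ and $v$ is positive, and then an integer $c$ so large that the masses at state $0$ are positive.

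### 4.2 Results

Whatever the controller does, the signals are independent fair coin flips. Nevertheless, Theorem 3.2 gives the following optimal first actions. Empty entries lie outside the range $|j|\le t$.

| | $N=4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $r=0$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $r=2$ | | 1 | 0 | 1 | 0 | 0 | 0 | 1 |
| $r=4$ | | | 1 | 0 | 0 | 0 | 1 | 0 |
| $r=6$ | | | | 1 | 0 | 1 | 0 | 1 |

We have $c_{2s}(1)=0$ and $c_{2s+1}(1)=\binom{2s+1}{s}\bmod2$, and this binomial coefficient is odd exactly when $s+1$ is a power of two. So at initial cost $2$ and horizon $N\ge5$, the controller must choose action $1$ if $N-3$ is a power of two, and action $0$ otherwise. In particular, the optimal action is not eventually periodic in the horizon.

## 5 Discussion

Afsardeir et al. measure the cost of an additional exponential by the dimension of the reduced state space, which grows linearly in $k$. For exact optimization, our results show a qualitative change at $k=2$. On reset models, one exponential gives a constant policy, while any two permit universal computation. With rational data, backward induction remains polynomial in the horizon for each fixed reset model. Its exponent may be improvable, but it cannot be brought to zero in general.

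The construction has limits. The number of actions grows with the automaton, and the probabilities are tuned exactly, so we make no claim about generic models. Under its sign conditions, Theorem 3.2 c) extends the simulation to $\varepsilon$-optimal policies in the additive sense. The guaranteed loss is, however, exponentially small relative to the scale $\gamma^j\kappa_1^N$ of (3.3), so approximation schemes with a relative error are not excluded. Finally, the proofs use hidden and undiscounted costs. We do not know whether the same universality occurs in reset models with observed costs, or when costs are discounted inside the utility.
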